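# A LEAST-NORM PROOF OF A MULTIPLIER RULE FOR NONSMOOTH MULTIOBJECTIVE SEMI-INFINITE PROGRAMS WITH SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multiplier rule behind the M-stationarity theorem of Jennane, Kalmoun and Lafhim. The rule holds at a local weak efficient solution of a problem with locally Lipschitz data, under an Abadie-type qualification and closedness of the cone generated by the constraint subdifferentials. The proof uses one point of least norm and needs no mean-value theorem, theorem of the alternative or subsequence. The original statement requires a correction: it is trivially true if all multipliers may vanish, and false in general otherwise. The valid rule has two multipliers per equality constraint. We determine exactly when the constraint subdifferentials allow a return to the original form with normalized objective multipliers.

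**Keywords.** Abadie constraint qualification; Clarke subdifferential; M-stationarity; Multiobjective semi-infinite programming; Switching constraints.

**2020 Mathematics Subject Classification.** 90C29, 90C34, 90C46.

## 1. INTRODUCTION

This paper concerns the multiobjective program

$$
\begin{cases}
\min & f(x)=(f_1(x),\dots,f_m(x)),\\
\text{s.t.} & g_t(x)\le 0,\quad t\in T,\\
& h_k(x)=0,\quad k\in K,\\
& G_i(x)H_i(x)=0,\quad i\in I,
\end{cases}
\tag{1.1}
$$

in which all functions map $\mathbb R^n$ to $\mathbb R$, the index sets $J=\{1,\dots,m\}$, $K$ and $I$ are finite, and $T$ is arbitrary. We write $\Pi$ for the feasible region. The product constraints are called switching constraints, since each offers a choice of which factor to set to zero.

Classical constraint qualifications tend to fail where both factors vanish. For smooth scalar problems, Mehlitz [1] introduced suitable stationarity notions and related Mordukhovich (M-) stationarity to the KKT conditions of the programs obtained by choosing one factor for each $i$. Nonsmooth switching constraints were studied by Gorgini Shabankareh et al. [2], and Lipschitz multiobjective semi-infinite programs with inequality constraints by Kanzi and Nobakhtian [3].

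Jennane, Kalmoun and Lafhim [4] treated the full problem (1.1). Their main result, [4, Theorem 3.1], asserts that a weak efficient solution is M-stationary if an Abadie qualification holds and a certain cone $D$ is closed. The proof uses Lebourg's mean-value theorem, upper semicontinuity of the subdifferential, $m$ nested subsequences, a semi-infinite theorem of the alternative and a Carathéodory-type lemma. For scalar problems with equilibrium constraints, a shorter argument based on strict separation appears in Mishra and Singh [5, Theorem 2], who build on Ansari Ardali et al. [6].

The conclusion of [4, Theorem 3.1] needs care. The definition of M-stationarity in [4] allows all multipliers to be zero, so the printed conclusion holds at every feasible point. The substance lies in the proof, which first reaches an inclusion of the form

$$
0\in \operatorname{co}\Big(\bigcup_{j\in J}\partial_C f_j(\bar x)\Big)+D
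\tag{1.2}
$$

and then rewrites it as an M-stationarity system whose objective multipliers sum to one. The hypotheses there are written with all inequality constraints, and the inclusion with the active ones.

We prove (1.2) under hypotheses no stronger than those of [4], for either choice of inequality constraints, provided the same choice is made throughout. The rewriting step cannot be proved in general: we give convex problems that satisfy the hypotheses of [4] and whose M-stationarity system has only the zero solution. We prove that step under an additional condition on the constraint subdifferentials, and show that this condition cannot be weakened. It holds, for example, if only active inequalities are used and the functions $h_k,G_i,H_i$ are continuously differentiable.

Our tool is the point of least norm in the right-hand side of (1.2). The idea comes from descent methods; see Clarke [7, Proposition 6.2.4], Fliege and Svaiter [8], and Gebken and Peitz [9]. The closest construction is that of Attouch, Garrigos and Goudou [10], who treat convex problems with a normal cone in place of $D$. The Lipschitz estimate along a tangent sequence is standard and is also used in [5]. Our contribution is to reduce the theorem of [4] to these two steps and to determine its valid scope.

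Section 2 fixes the notation. Section 3 contains the theorem and its proof, Section 4 shows that the correction is necessary, and Section 5 concludes.

## 2. PRELIMINARIES

For $A\subseteq\mathbb R^n$, let $\operatorname{co}A$, $\operatorname{cone}A$ and $\operatorname{lin}A$ be the sets of finite convex, nonnegative and linear combinations of points of $A$. The last two always contain $0$. The polar cone of $A$ and its tangent cone at $\bar x\in A$ are

$$
A^\circ=\{d:\langle a,d\rangle\le0\ \ \forall a\in A\},
$$

$$
\mathcal T(A,\bar x)=\{d:\exists\,\tau_\nu\downarrow0,\ \exists\, d_\nu\to d,\ \ \bar x+\tau_\nu d_\nu\in A\}.
$$

If $A$ is nonempty and convex, the definition of convexity gives

$$
\alpha A+\beta A=(\alpha+\beta)A\qquad(\alpha,\beta\ge0).
\tag{2.1}
$$

Throughout, $\bar x\in\Pi$, and each function in (1.1) is Lipschitz near $\bar x$. The point $\bar x$ is a *local weak efficient solution* if it has a neighbourhood containing no $x\in\Pi$ with $f_j(x)<f_j(\bar x)$ for all $j\in J$. We drop the word "local" if the neighbourhood is $\mathbb R^n$.

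**Definition 2.1** ([7]). For $\varphi$ Lipschitz near $\bar x$, Clarke's directional derivative and subdifferential are

$$
\varphi^\circ(\bar x;d)=\limsup_{y\to\bar x,\ \tau\downarrow0}\frac{\varphi(y+\tau d)-\varphi(y)}{\tau},
$$

$$
\partial_C\varphi(\bar x)=\{\xi:\langle\xi,d\rangle\le\varphi^\circ(\bar x;d)\ \ \forall d\in\mathbb R^n\}.
$$

We abbreviate $\partial_C\varphi(\bar x)$ to $\partial\varphi$. The only result quoted in the main proof is the basic fact [7, Proposition 2.1.2] that $\partial\varphi$ is nonempty, convex and compact, with

$$
\varphi^\circ(\bar x;d)=\max_{\xi\in\partial\varphi}\langle\xi,d\rangle .
\tag{2.2}
$$

In the examples and in Section 4 we also use that $\partial\varphi=\{\nabla\varphi(\bar x)\}$ for $C^1$ functions, and that $\partial\varphi$ is the subdifferential of convex analysis for convex functions [7, Section 2.2].

Let $T(\bar x)=\{t\in T:g_t(\bar x)=0\}$. Split $I$ into the sets $I_G$, $I_H$ and $I_{GH}$ of indices at which, respectively, only $G_i$, only $H_i$, or both functions vanish at $\bar x$. Denote by $M$ the union of the sets

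$$
\sum_{t\in T(\bar x)}\lambda_t^g\,\partial g_t+\sum_{k\in K}\lambda_k^h\,\partial h_k+\sum_{i\in I}\big(\lambda_i^G\,\partial G_i+\lambda_i^H\,\partial H_i\big)
$$

over all real multipliers such that $\lambda^g\ge0$ has finite support and

$$
\lambda_i^G=0\ \ (i\in I_H),\qquad \lambda_i^H=0\ \ (i\in I_G),\qquad \lambda_i^G\lambda_i^H=0\ \ (i\in I_{GH}).
\tag{2.3}
$$

**Definition 2.2.** The *M-stationarity system* of [4] is

$$
0\in\sum_{j\in J}\lambda_j\,\partial f_j+M,\qquad \lambda\in\mathbb R^m_+ .
\tag{2.4}
$$

We call $\bar x$ *normalized M-stationary* if (2.4) holds with $\lambda$ in the simplex $\Delta=\{\lambda\in\mathbb R^m_+:\sum_j\lambda_j=1\}$.

## 3. STATIONARITY CONDITIONS AT WEAK EFFICIENT SOLUTIONS

Fix a partition $B=(B_1,B_2)$ of $I_{GH}$, and let $E$ be the finite indexed family of functions

$$
h_k\ \ (k\in K),\qquad G_i\ \ (i\in I_G\cup B_1),\qquad H_i\ \ (i\in I_H\cup B_2).
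$$

The surrogate problem associated with $B$ minimizes $f$ over

$$
\Pi_B=\{x: g_t(x)\le0\ (t\in T),\ \ e(x)=0\ (e\in E)\}\subseteq\Pi .
$$

For $S\subseteq T$, define the convex cone

$$
D=\operatorname{cone}\Big(\bigcup_{t\in S}\partial g_t\Big)+\operatorname{lin}\Big(\bigcup_{e\in E}\partial e\Big).
\tag{3.1}
$$

Its polar is the linearized cone $\big(\bigcup_{t\in S}\partial g_t\big)^\circ\cap\big(\bigcup_{e\in E}\partial e\big)^\perp$. The hypotheses of [4, Theorem 3.1] therefore say that $\bar x$ is weak efficient and that, for some $B$,

$$
D\ \text{is closed}\qquad\text{and}\qquad D^\circ\subseteq\mathcal T(\Pi_B,\bar x).
\tag{3.2}
$$

They are printed with $S=T$, while the customary choice is $S=T(\bar x)$. Since $\Pi_B\subseteq\Pi$, the next theorem covers both.

**Theorem 3.1.** *Let $\bar x$ be a local weak efficient solution of (1.1), with all data Lipschitz near $\bar x$. Suppose that, for some $B$ and some $S\subseteq T$, the cone $D$ is closed and $D^\circ\subseteq\mathcal T(\Pi,\bar x)$. Then (1.2) holds. Explicitly, there are $\lambda\in\Delta$, a finitely supported $\lambda^g\ge0$, and numbers $\alpha_e,\beta_e\ge0$ such that*

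$$
0\in\sum_{j\in J}\lambda_j\,\partial f_j+\sum_{t\in S}\lambda_t^g\,\partial g_t+\sum_{e\in E}\big(\alpha_e\,\partial e-\beta_e\,\partial e\big).
\tag{3.3}
$$

*Proof.* By (2.1), the set $F=\operatorname{co}\bigcup_j\partial f_j$ is the image of $\Delta\times\prod_j\partial f_j$ under $(\lambda,\xi)\mapsto\sum_j\lambda_j\xi_j$, so it is compact. Hence $C=F+D$ is closed and convex, and has a point $p$ of least norm. For $c\in C$, the function $s\mapsto\|p+s(c-p)\|^2$ on $[0,1]$ is smallest at $s=0$. Thus $d=-p$ satisfies

$$
\langle c,d\rangle\le-\|d\|^2\qquad\text{for all }c\in C.
\tag{3.4}
$$

Taking $c=p+v$ with $v\in D$ gives $\langle v,d\rangle\le0$. So $d\in D^\circ\subseteq\mathcal T(\Pi,\bar x)$, and there are feasible points $x_\nu=\bar x+\tau_\nu d_\nu$ with $\tau_\nu\downarrow0$ and $d_\nu\to d$.

Taking $c\in\partial f_j\subseteq C$ and using (2.2) gives $f_j^\circ(\bar x;d)\le-\|d\|^2$. As $f_j$ is Lipschitz near $\bar x$, it follows that, for every $j\in J$,

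$$
f_j(x_\nu)=f_j(\bar x+\tau_\nu d)+o(\tau_\nu)\le f_j(\bar x)-\tau_\nu\|d\|^2+o(\tau_\nu).
$$

If $d\ne0$, all $m$ objectives are smaller at $x_\nu$ than at $\bar x$ for large $\nu$, contrary to local weak efficiency. Hence $0=p\in C$, which is (1.2).

Finally, an element of $D$ is a finite nonnegative combination of points of the convex sets $\partial g_t$, $\partial e$ and $-\partial e$. Collecting the terms from each set by (2.1) gives (3.3). $\square$

Condition (3.3) has the switching pattern of M-stationarity: for each $i\in I$, only one of $G_i,H_i$ carries multipliers, and that function vanishes at $\bar x$. Pairs of multipliers for nonsmooth equalities are also used in [5]. We now pass to single multipliers.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\bar x$ is normalized M-stationary whenever $D\subseteq M$. This inclusion holds if $S\subseteq T(\bar x)$ and*

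$$
\operatorname{lin}(\partial e)=\bigcup_{\mu\in\mathbb R}\mu\,\partial e\qquad\text{for all }e\in E.
\tag{3.5}
$$

*In particular, it holds if $S\subseteq T(\bar x)$ and every $e\in E$ is $C^1$ near $\bar x$.*

*Proof.* The first assertion follows from (1.2). Under (3.5), each $v\in D$ belongs to a set $\sum_{t\in S}\lambda_t^g\,\partial g_t+\sum_{e\in E}\mu_e\,\partial e$ with $\lambda^g\ge0$ finitely supported. Give all remaining constraint functions the multiplier zero. Then (2.3) holds by the definition of $E$, so $v\in M$ when $S\subseteq T(\bar x)$. If $\partial e$ is a singleton, it satisfies (3.5). $\square$

**Remark 3.1.** The two substitutions in (3.4) replace the theorem of the alternative in [4], and the estimate for $f_j(x_\nu)$ replaces its mean-value and subsequence argument. Projection is also the usual way to prove the separation theorem invoked in [5]. Using it directly removes both that theorem and the subsequent adjustment of the separating level, and it treats all objectives at once.

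**Remark 3.2.** Without closedness of $D$, the same proof gives $0\in F+\operatorname{cl}D$, since $\operatorname{cl}D$ is a convex cone with the same polar as $D$.

The following example shows that the qualification in Theorem 3.1 is strictly weaker than (3.2).

**Example 3.1.** On $\mathbb R$, take $f(x)=(x,-x)$, $g_t\equiv-1$, $h_k\equiv0$, $G_1(x)=\max\{x,0\}^2$ and $H_1(x)=\min\{x,0\}^2$. Then $\Pi=\mathbb R$ and $\bar x=0$ is weak efficient. For both partitions, $D=\{0\}$ and $D^\circ=\mathbb R=\mathcal T(\Pi,0)$, so Theorem 3.1 applies. Each $\Pi_B$ is a half-line with endpoint $0$, so (3.2) fails.

## 4. NECESSITY OF THE CORRECTION

In the next two examples, $n=4$, $m=1$, $T=(0,1]$ and $\bar x=0$. There is one equality constraint and one switching constraint, with $G_1(x)=x_3$ and $H_1(x)=x_4$. We take $B=(\{1\},\emptyset)$.

The first example shows that the two multipliers of a nonsmooth equality cannot be merged.

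**Example 4.1.** Let

$$
f(x)=x_2,\qquad g_t(x)=x_1^2+x_2^2-t,\qquad h_1(x)=x_1+|x_2|.
$$

Then $\Pi=\{x:x_1=x_2=0,\ x_3x_4=0\}$, so $0$ is a minimizer. Moreover, $T(0)=\emptyset$, $\partial g_t=\{0\}$ and $\partial h_1=\{(1,s,0,0):|s|\le1\}$. For every $S\subseteq T$,

$$
D=\mathbb R^3\times\{0\},\qquad D^\circ=\{0\}^3\times\mathbb R=\Pi_B=\mathcal T(\Pi_B,0).
$$

Thus (3.2) holds. System (2.4) requires

$$
(\lambda_1^h,\ \lambda_1+s\lambda_1^h,\ \lambda_1^G,\ \lambda_1^H)=0\quad\text{for some }s\in[-1,1],
$$

which forces every multiplier to vanish. In contrast, (3.3) holds, because

$$
(0,1,0,0)+\tfrac12(1,-1,0,0)-\tfrac12(1,1,0,0)=0 .
$$

The second example shows that hypotheses with $S=T$ do not give multipliers supported on $T(\bar x)$, even for affine data.

**Example 4.2.** Let $f(x)=x_1$, $g_t(x)=-x_1-t$ and $h_1(x)=x_2$. Feasibility implies $x_1\ge0$, so $0$ is a minimizer. For $S=T$,

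$$
D=\mathbb R_-\times\mathbb R^2\times\{0\},\qquad D^\circ=\mathbb R_+\times\{0\}^2\times\mathbb R=\Pi_B=\mathcal T(\Pi_B,0).
$$

Again (3.2) holds. Since $T(0)=\emptyset$, system (2.4) reads $(\lambda_1,\lambda_1^h,\lambda_1^G,\lambda_1^H)=0$.

Hence [4, Theorem 3.1] becomes false as soon as one requires a nonzero multiplier. We next show that $D\subseteq M$ is the weakest condition on the pair $(D,M)$ that guarantees normalized M-stationarity.

**Proposition 4.1.** *Let $T(\bar x)\subseteq S\subseteq T$, and suppose that $D$ is closed and $D\not\subseteq M$. Then there is a problem of the form (1.1), with convex data and the same cones $D$ and $M$, for which $\bar x$ is weak efficient and (3.2) holds, but $\bar x$ is not normalized M-stationary.*

*Proof.* We may assume that $\bar x=0$. Discard the constraints $g_t$ with $t\notin S$. Replace each remaining function $\varphi$ among $g_t,h_k,G_i,H_i$ by $x\mapsto\varphi(0)+\varphi^\circ(0;x)$. By (2.2), the new function is convex and has the same value and subdifferential at $0$. Then add the convex constraints

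$$
\operatorname{dist}(x,D^\circ)^2-s\le0,\qquad s\in(0,1].
$$

These are inactive at $0$ and have subdifferential $\{0\}$ there. So $M$ is unchanged, and so is $D$, whether or not their indices are added to $S$.

The added constraints force $x\in D^\circ$. Conversely, if $x\in D^\circ$, then (2.2) gives $g_t^\circ(0;x)\le0$ for $t\in S$ and $e^\circ(0;x)=0$ for $e\in E$. The new feasible sets therefore satisfy $\Pi=\Pi_B=D^\circ$. This is a closed convex cone, so (3.2) holds.

Choose $v\in D\setminus M$ and set $f_j(x)=-\langle v,x\rangle$ for all $j\in J$. Each $f_j$ is nonnegative on $D^\circ$, so $0$ is weak efficient. Normalized M-stationarity would mean $v\in M$, which is false. $\square$

## 5. CONCLUSION

For locally Lipschitz data, under the Abadie qualification and closedness of $D$, the multiplier rule behind [4, Theorem 3.1] follows from one projection inequality and one Lipschitz estimate. Its general form is (3.3). The normalized system with one multiplier per constraint follows when $D\subseteq M$, and no weaker condition on these two cones suffices. The sufficiency and duality results of [4] are not examined here.
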